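\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bE}{\mathbf E}
\newcommand{\bK}{\mathbf K}
\newcommand{\bL}{\mathbf L}
\newcommand{\bM}{\mathbf M}
\newcommand{\bR}{\mathbf R}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\hc}{\mathsf H}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\trace}{tr}

\begin{document}

\begin{frontmatter}

\title{A Short Convergence Proof for Distributed Koopman Operator Learning}
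\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Azarbahram, Liu and Incremona on distributed Koopman operator learning by proportional--integral consensus. The increments of the algorithm lie in a product of two row spaces, and one scalar identity shows that the algorithm matrix is Hurwitz there. This fact supplies both the equilibrium and the exponential convergence to it. The theorem is recovered with the same step-size threshold and the same rate, for all positive gains and for data of any rank.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Learning a nonlinear system from measurements becomes a linear problem when one follows functions of the state instead of the state itself. This viewpoint goes back to \citet{Koopman1931}. Extended dynamic mode decomposition (EDMD) makes it computational by fitting a matrix to lifted snapshot pairs in the least-squares sense \citep{Williams2015}. If several agents take turns recording the snapshots, the fit has to be computed over a network. For this setting, \citet{ALI2025} proposed a proportional--integral (PI) consensus algorithm and proved that it converges exponentially whenever the step size is below an explicit spectral threshold. Their theorem places no rank condition on the data, which matters because there may be far fewer snapshots than observables.

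Distributed least-squares solvers are linear systems with a continuum of equilibria, and they are usually analyzed by proving that the corresponding eigenvalue is non-defective. \citet[Lemma~1]{Yang2020} do so for a gradient-tracking iteration with full-rank data. \citet[Lemma~2]{HuangMeng2021} and \citet[Lemma~7]{Liu2024} do so for continuous-time flows with data of any rank. For the PI algorithm there is a further obstacle: the zero eigenvalue of its matrix $\bM$ can be defective. \citet{ALI2025} therefore build a second matrix from the square root of the graph Laplacian, match the two spectra by a determinant identity, and apply the lemma of \citet{Liu2024} to the second matrix. They obtain a reference equilibrium from the Karush--Kuhn--Tucker conditions, split the error into a constant and a decaying part by a Jordan decomposition, and bound the latter by a Lyapunov inequality.

The proof given here keeps $\bM$ and restricts it to a subspace on which zero is not an eigenvalue at all. Its ingredients have well-known precedents. Discarding the null space is classical for semidefinite linear iterations \citep{Keller1965}. Confining a dual variable to the range of the constraint matrix is standard for primal--dual methods \citep[see, e.g.,][]{AlghunaimSayed2020}, and \citet{ALI2025} use it as well. The eigenvector computation adapts the usual stability argument for saddle-point matrices with a definite leading block and full-rank constraints \citep{BGL2005}; see also \citet[Lemma~1]{LiNagahara2024}. Combining these ideas gives the following simplifications:
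\begin{itemize}
\item One identity locates the nonzero eigenvalues of $\bM$ and excludes zero from the subspace. No non-defectiveness statement is proved or cited, and no second matrix is needed.
\item Since $\bM$ is invertible on the subspace, the limit is obtained by solving one linear equation. No existence theorem for multipliers is used, and the error has no constant part to split off.
\end{itemize}

\noindent
After the notation below, Section~\ref{sec:problem} recalls the learning problem and Section~\ref{sec:main} states the algorithm and the theorem. Section~\ref{sec:example} contains an example and two by-products, and Section~\ref{sec:conclusion} concludes. The complete proof is in the Appendix.

\paragraph*{Notations and graph definition}
The transpose, conjugate transpose and Moore--Penrose inverse of a matrix $B$ are $B^\top$, $B^\hc$ and $B^\dagger$, and $\Lambda(B)$ is the spectrum of a square $B$. We write $\Vert\cdot\Vert$ for the Euclidean or spectral norm and $\Vert\cdot\Vert_F$ for the Frobenius norm. Kernels and row spaces are taken over $\C$, so $\row(B)$ is the set of all $wB$ with $w$ a complex row vector. Three textbook facts are used \citep{HornJohnson2012}.
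\begin{itemize}
\item[(F1)] If $\ker B\subseteq\ker C$, then $\row(C)\subseteq\row(B)$.
\item[(F2)] If $B$ is symmetric positive semidefinite, then $x^\hc Bx=0$ implies $Bx=0$. Hence $uBu^\hc>0$ for every nonzero $u=wB\in\row(B)$, because $\Vert u\Vert^2=wBu^\hc$.
\item[(F3)] If $\rho$ exceeds the spectral radius of a linear map $T$ on a finite-dimensional complex normed space, then $\Vert T^t\Vert\le c\rho^t$ for some $c$ and all $t\in\N=\{0,1,\dots\}$.
\end{itemize}

The agents are the vertices $\cP=\{1,\dots,p\}$ of an undirected graph $G$, and $\cN(i)$ is the set of neighbors of $i$. The Laplacian $L$ is defined by $(Lx)_i=\sum_{j\in\cN(i)}(x_i-x_j)$. It is symmetric positive semidefinite and annihilates the all-ones vector $1_p$. If $G$ is connected, then $1_p$ spans $\ker L$.

\section{Preliminaries and Problem Statement}
\label{sec:problem}

Let $x_{k+1}=f(x_k)$ be an unknown system and let $\Psi$ be a vector of $n$ real observables. Agent $i$ records $m_i$ transitions and stores the vectors $\Psi(x_k)$ and $\Psi(f(x_k))$ as the columns of $X_i$ and $Y_i\in\R^{n\times m_i}$, respectively. In what follows these matrices are arbitrary. With $X=[X_1\ \cdots\ X_p]$ and $Y=[Y_1\ \cdots\ Y_p]$, the EDMD problem is
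\begin{equation}\label{eq:LS}
\min_{K\in\R^{n\times n}}\Vert Y-KX\Vert_F^2 .
\end{equation}
The cost is convex, so $K$ is optimal if and only if it satisfies the normal equation
\begin{equation}\label{eq:normal}
(KX-Y)X^\top=\sum_{i=1}^p(KX_i-Y_i)X_i^\top=0 .
\end{equation}

Set $\bm X:=\diag(X_1,\dots,X_p)$ and $\bL:=L\otimes I_n$. For a matrix $\bB=[B_1\ \cdots\ B_p]$ with $n\times n$ blocks, the $i$-th block of $\bB\bL$ is $\sum_{j\in\cN(i)}(B_i-B_j)$. When $G$ is connected, the description of $\ker L$ gives
\begin{align}
\bB\bL=0\quad&\Longrightarrow\quad B_1=\dots=B_p,\label{eq:consensus}\\
\text{all rows of $\bB$ lie in }\row(\bL)\quad&\Longrightarrow\quad \sum_{i=1}^pB_i=\bB(1_p\otimes I_n)=0.\label{eq:zerosum}
\end{align}

\section{Main Results}
\label{sec:main}

In the method of \citet{ALI2025}, recalled as Algorithm~\ref{algo}, agent $i$ holds an estimate $K_i\in\R^{n\times n}$ and an integral state $R_i\in\R^{n\times n}$, which evolve by
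\begin{subequations}\label{eq:update}
\begin{align}
K_i^+&=K_i-\alpha\Big((K_iX_i-Y_i)X_i^\top+k_P\sum_{j\in\cN(i)}(K_i-K_j)+k_IR_i\Big),\label{eq:updateK}\\
R_i^+&=R_i+\alpha\sum_{j\in\cN(i)}(K_i-K_j).\label{eq:updateR}
\end{align}
\end{subequations}
The three terms in the bracket are the local gradient, the current disagreement with the neighbors, and the accumulated disagreement.

\begin{algorithm}[t]
\caption{PI consensus learning \citep{ALI2025}}\label{algo}
\begin{algorithmic}[1]
\Require Gains $k_P,k_I>0$ and a step size $\alpha>0$.
\State Each agent $i$ picks any $K_i(0)\in\R^{n\times n}$ and sets $R_i(0)=0$.
\For{$t=0,1,2,\dots$}
\State Each agent $i$ receives $K_j(t)$, $j\in\cN(i)$, and applies \eqref{eq:update}.
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\bK:=[K_1\ \cdots\ K_p]$, $\bR:=[R_1\ \cdots\ R_p]$ and $\bZ:=[\bK\ \ \bR]$. Then \eqref{eq:update} reads
\begin{equation}\label{eq:compact}
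\bZ^+=\bZ+\alpha(\bZ\bM+\bC),
\end{equation}
where
\begin{equation}\label{eq:M}
\bM:=\begin{bmatrix}-\bA&\bL\\-k_II_{np}&0\end{bmatrix},\qquad
\bA:=\bm X\bm X^\top+k_P\bL,\qquad
\bC:=\begin{bmatrix}Y\bm X^\top&0\end{bmatrix}.
\end{equation}
On a connected graph, $\bA=0$ occurs only if $p=1$ and $X=0$. The iterates are then constant and every $K$ is optimal, so we leave this case aside. In all other cases $\trace\bM=-\trace\bA<0$, and the maxima below are over a nonempty set.

\begin{thm}[{\citealp[Theorem~1]{ALI2025}}]\label{thm:main}
Let $G$ be undirected and connected, and let $k_P,k_I>0$. Then
\begin{equation}\label{eq:alphamax}
\alpha_{\max}:=-\max_{\lambda\in\Lambda(\bM)\setminus\{0\}}\frac{2\re(\lambda)}{|\lambda|^2}>0 .
\end{equation}
If $0<\alpha<\alpha_{\max}$, then
\begin{equation}\label{eq:rhomax}
\rho_{\max}:=\max_{\lambda\in\Lambda(\bM)\setminus\{0\}}\sqrt{1+2\alpha\re(\lambda)+\alpha^2|\lambda|^2}<1,
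\end{equation}
and, from any initial estimates, all the $K_i(t)$ in Algorithm~\ref{algo} converge to one optimal solution $K_\infty$ of \eqref{eq:LS}. For every $\rho>\rho_{\max}$ there is a constant $c$ such that
\[
\Vert K_i(t)-K_\infty\Vert_F\le c\rho^t\qquad\text{for all }i\in\cP,\ t\in\N .
\]
\end{thm}

The proof in the Appendix lets $\bM$ act, by right multiplication, only on the space of row vectors
\begin{equation}\label{eq:S}
\cS:=\big\{[u\ \ v]:\ u\in\row(\bA),\ v\in\row(\bL)\big\}.
\end{equation}
The condition on $u$ removes the directions in which all agents agree and none has data. The condition on $v$ says that the integral states sum to zero. The state $\bZ$ need not have its rows in $\cS$, but its increments do.

\section{Illustrative results}
\label{sec:example}

Nothing in this section is needed for the proof of Theorem~\ref{thm:main}. We first show the role of $\cS$ in an example that can be solved by hand.

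Take two agents joined by an edge, with $n=2$, $X_1=-X_2=[1\ \ 0]^\top$ and $k_P=k_I=1$. The matrices $\bm X\bm X^\top=I_2\otimes\diag(1,0)$ and $\bL$ commute, and have eigenvalues $\sigma\in\{0,1\}$ and $\mu\in\{0,2\}$, respectively. In a common eigenbasis, $\bM$ splits into the four blocks
\[
\begin{bmatrix}-\sigma-\mu&\mu\\-1&0\end{bmatrix},
\]
whose eigenvalues are listed in Table~\ref{tab:example}. The block with $\sigma=\mu=0$ is nilpotent and nonzero, so the powers of $I+\alpha\bM$ are unbounded for every $\alpha>0$. Passing to $\cS$ removes all three zero eigenvalues, regardless of their Jordan structure, and keeps the other five. Here $\alpha_{\max}=1$, and $\alpha=1/2$ gives $\rho_{\max}=1/\sqrt2$.

\begin{table}[t]
\centering
\caption{Eigenvalues of $\bM$ in the two-agent example.}
\label{tab:example}
\begin{tabular}{c|cc}
\hline
$(\sigma,\mu)$ & \textbf{On the whole space} & \textbf{On $\cS$}\\
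\hline
$(0,0)$ & $0,\ 0$ (defective) & none\\
$(1,0)$ & $0,\ -1$ & $-1$\\
$(0,2)$ & $-1\pm\mathrm j$ & $-1\pm\mathrm j$\\
$(1,2)$ & $-1,\ -2$ & $-1,\ -2$\\
\hline
\end{tabular}
\end{table}

The next two remarks hold in the general setting of Theorem~\ref{thm:main}.

\begin{remark}
With $K_{\mathrm{ave}}:=\frac1p\sum_iK_i$ and $\Pi:=I-XX^\dagger$, the limit is
\[
K_\infty=YX^\dagger+K_{\mathrm{ave}}(0)\,\Pi .
\]
Indeed, $X_i^\top\Pi=0$ and $\sum_iR_i(t)=0$, so summing \eqref{eq:updateK} over $i$ shows that $K_{\mathrm{ave}}(t)\Pi$ is constant. Multiplying \eqref{eq:normal} on the right by $(XX^\top)^\dagger$ gives $K_\infty(I-\Pi)=YX^\dagger$. In particular, zero initial estimates lead to the minimum-norm solution $YX^\dagger$. For a description of the limit of a related continuous-time flow, see \citet[Proposition~1]{Liu2024}.
\end{remark}

\begin{remark}
As \citet{ALI2025} point out, $\alpha_{\max}$ depends on centralized information. It admits, however, the lower bound
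\[
\alpha_{\max}\ge\min\Big\{\frac{k_P}{k_I},\frac2\beta\Big\},\qquad
\beta:=\max_{i\in\cP}\big(\Vert X_i\Vert^2+2k_P|\cN(i)|\big).
\]
To see this, let $[u\ \ v]$ be a left eigenvector of $\bM$ for $\lambda\ne0$, scaled so that $\Vert u\Vert=1$. Eliminating $v$ from \eqref{eq:eig} below gives $\lambda^2+a\lambda+k_I\ell=0$, where $a=u\bA u^\hc$ and $\ell=u\bL u^\hc$. We have $0\le k_P\ell\le a\le\beta$, since $x^\hc Lx\le2\sum_i|\cN(i)|\,|x_i|^2$. If $\lambda$ is real, then $-a\le\lambda<0$, so $-2\re(\lambda)/|\lambda|^2\ge2/\beta$. Otherwise the two roots are $\lambda$ and $\bar\lambda$, so $-2\re(\lambda)/|\lambda|^2=a/(k_I\ell)\ge k_P/k_I$. The agents can find $\beta$ by max-consensus, as \citet[Remark~4]{Yang2020} suggest for a similar bound on their own algorithm.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The convergence theorem for PI-based distributed Koopman learning follows from one property: the algorithm matrix is Hurwitz on $\row(\bA)\times\row(\bL)$. Invertibility on this space gives the limit, and the spectral radius of the iteration on it gives the step-size threshold and the rate. The same space serves for every connected graph and all positive gains, which may be useful in studying time-varying networks.

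\appendix
\section{}
\label{app}

If $\bA x=0$, then $\Vert\bm X^\top x\Vert^2+k_Px^\hc\bL x=0$, so $\bm X^\top x=0$ and, by (F2), $\bL x=0$. Thus (F1) gives
\begin{equation}\label{eq:incl}
\row(\bm X^\top)\subseteq\row(\bA),\qquad\row(\bL)\subseteq\row(\bA).
\end{equation}
By the second inclusion, for every row vector $u$ and every $v\in\row(\bL)$,
\begin{equation}\label{eq:into}
[u\ \ v]\,\bM=[-u\bA-k_Iv\ \ \ u\bL]\in\cS .
\end{equation}
In particular, $z\mapsto z\bM$ maps $\cS$ into itself.

\begin{lemma}\label{lem:hurwitz}
The eigenvalues of the map $z\mapsto z\bM$ on $\cS$ have negative real parts, and they are exactly the nonzero eigenvalues of $\bM$.
\end{lemma}

\begin{proof}
Let $z=[u\ \ v]\neq0$ satisfy $z\bM=\lambda z$, that is,
\begin{equation}\label{eq:eig}
\lambda u+k_Iv=-u\bA,\qquad u\bL=\lambda v .
\end{equation}
Then $u\ne0$, since otherwise the first equation would give $v=0$ too.

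Suppose that $\lambda\ne0$. The second equation gives $v\in\row(\bL)$, so $z=\lambda^{-1}z\bM\in\cS$ by \eqref{eq:into}.

Conversely, suppose that $z\in\cS$, and write $v=w\bL$. The second equation gives $vu^\hc=w(u\bL)^\hc=\bar\lambda\,w\bL w^\hc$. Multiplying the first equation on the right by $u^\hc$ and taking real parts, we obtain
\[
\re(\lambda)\,\big(\Vert u\Vert^2+k_I\,w\bL w^\hc\big)=-u\bA u^\hc .
\]
The bracket is positive. The right-hand side is negative by (F2), because $0\ne u\in\row(\bA)$. Hence $\re(\lambda)<0$, and in particular $\lambda\neq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:hurwitz} gives $\alpha_{\max}>0$. Since $|1+\alpha\lambda|^2=1+2\alpha\re(\lambda)+\alpha^2|\lambda|^2$, it also shows that $\rho_{\max}$ is the spectral radius of $I+\alpha\bM$ on $\cS$. For $0<\alpha<\alpha_{\max}$, every nonzero $\lambda\in\Lambda(\bM)$ satisfies $\alpha|\lambda|^2<-2\re(\lambda)$, so $\rho_{\max}<1$.

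Because $\bR(0)=0$, the rows of $\bZ(0)\bM$ lie in $\cS$ by \eqref{eq:into}. So do the rows of $\bC$, by \eqref{eq:incl}. By Lemma~\ref{lem:hurwitz}, $\bM$ is invertible on $\cS$, so there is a unique matrix $\bE$ with rows in $\cS$ such that
\[
\bE\bM=\bZ(0)\bM+\bC .
\]
It is real, since its complex conjugate has the same properties. The matrix $\bZ_\infty=[\bK_\infty\ \ \bR_\infty]:=\bZ(0)-\bE$ then satisfies
\begin{equation}\label{eq:equilibrium}
\bZ_\infty\bM+\bC=0 .
\end{equation}
It is therefore a fixed point of \eqref{eq:compact}, and
\[
\bZ(t)-\bZ_\infty=\bE\,(I+\alpha\bM)^t .
\]
The rows of $\bE$ lie in $\cS$, so (F3) applied on $\cS$ gives, for every $\rho>\rho_{\max}$, a constant $c$ with $\Vert\bZ(t)-\bZ_\infty\Vert_F\le c\rho^t$ for all $t\in\N$.

It remains to check consensus and optimality. The second half of \eqref{eq:equilibrium} is $\bK_\infty\bL=0$, so by \eqref{eq:consensus} all blocks of $\bK_\infty$ equal one matrix $K_\infty$. The first half then says that $(K_\infty X_i-Y_i)X_i^\top$ is the $i$-th block of $-k_I\bR_\infty$. Since $\bR(0)=0$, the matrix $-\bR_\infty$ is the second half of $\bE$, and its rows lie in $\row(\bL)$. By \eqref{eq:zerosum} its blocks sum to zero, which is the normal equation \eqref{eq:normal} for $K_\infty$.
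\end{proof}

\end{document}
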